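# The best possible oracle inequality for super-learning a dynamic treatment rule in a stratified model

Claude

*Autonomous unpublished manuscript*

## Abstract

A super-learner uses $n$ validation observations to combine $M$ candidate treatment rules. Its oracle inequality bounds the expected loss in mean outcome relative to the best candidate. We find the smallest continuous function of $(\log M)/n$ that can serve as the remainder for all libraries, including its constant.

We work in stratified models, which leave the dependence on one continuous baseline covariate unrestricted. Within a stratum the model is arbitrary, subject to boundedness, domination and compactness conditions. It may have any number of time points and an unknown treatment mechanism. The optimal remainder is the largest gain obtainable from advice that carries at most $(\log M)/n$ nats of information about one patient's data. A super-learner with randomized output attains this remainder, up to arbitrarily small slack, for all $n$ and $M$. No method improves on it asymptotically when $(\log M)/n$ has a finite positive limit.

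For leading constant one and no population-level constraints, we also give bounds that match up to a universal factor for all $n$ and $M$. For closed convex models of randomized trials, a two-point modulus of the optimal mean outcome determines that remainder within a factor of order $\log M$, even without stratification.

## 1 Introduction

A dynamic treatment rule assigns treatment at each of several time points using what is then known about the patient. Good rules can be estimated from blip functions (Murphy, 2003; Robins, 2004), by weighted classification (Zhao et al., 2012), and in many other ways. Luedtke and van der Laan (2014) proposed collecting such estimators in a library and combining them by cross-validation. They observed that the most relevant criterion, the mean outcome under the fitted rule, seems to require the strongest assumptions. Their sufficient condition for a fast oracle inequality asks that the absolute blip exceed a multiple of the conditional second moment of the outcome.

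This leaves open whether the difficulty lies with cross-validation or with the problem. More generally, one would like to know the best guarantee that any way of combining rules can offer in a given causal model.

We answer this for models that assume nothing about how strata of a continuous baseline covariate relate to one another. Suppose that an adviser recommends a rule for a patient. The advice has a gain, which is the improvement over the best that could be done without it. It also carries some mutual information with that patient's observed data. Let $\Omega(u)$ be the largest gain from advice whose information is at most $u$. Under regularity conditions A1 and A2 below, we prove the following.

1. The smallest continuous remainder that depends only on $(\log M)/n$ and is valid for all libraries is $\Omega((\log M)/n)$. This holds for any leading constant of at least one, with or without a margin condition, and whether or not the treatment mechanism is known (Theorems 1 and 2).
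2. For leading constant one and no population-level constraints, restricting the advice to $M$ values gives the minimax remainder up to a universal factor at every $n$ and $M$. With finitely many rules per stratum, the factor tends to one as $M\to\infty$, uniformly in $n$ (Theorem 3).
3. In a closed convex model of a trial, stratified or not, leading constant one is compatible with a remainder of order $(\log M)/n$ exactly when the optimal mean outcome has bounded curvature relative to the Jensen–Shannon divergence (Theorem 4 and Corollary 2).

We then evaluate the formula. In stratified single time point trials with a binary outcome and a model symmetric in the two arms, the condition of Luedtke and van der Laan is necessary for every method, up to replacing $Y$ by $1-Y$ and excluding the null model. On the other hand, a uniformly distributed linear effect modifier with slope bounded away from zero gives a fast remainder without that condition. We also obtain exact asymptotic constants for multi-stage trials and for an observational model.

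**Earlier work.** Optimal rates of aggregation are known up to constants for particular problems, including regression (Tsybakov, 2003), classification under a margin condition (Lecué, 2007) and several other losses (Audibert, 2009). Regret bounds for treatment rules are given by Kitagawa and Tetenov (2018), Luedtke and Chambaz (2017) and Athey and Wager (2021). Conditions for fast rates are compared by van Erven et al. (2015).

Two results from online learning are closest to ours. Vovk (1998) found the attainable constants for cumulative loss when outcomes are adversarial and losses are fully observed. His converse does not cover a single decision based on independent data from a restricted causal model. Foster et al. (2022) bound cumulative regret through the convex hull of a model, but their upper and lower bounds do not match in their dependence on the number of decisions.

Our upper bound adapts the exploration-by-optimization method of Lattimore and György (2021) and Foster et al. (2022), which builds on Russo and Van Roy (2016). We claim no novelty for that method. Our contribution is to show that the resulting bound is exact, to make the comparison uniform, and to evaluate it. The converse combines independent random experts (Haussler et al., 1998; Vovk, 1998), the strong converse of channel coding (Wolfowitz, 1957), and hidden heterogeneity in the manner of Robins and Ritov (1997). Theorem 4 is an analogue, for treatment decisions, of the modulus of continuity theory of Donoho and Liu (1991).

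**Organization of the article.** Section 2 formulates the problem, Section 3 gives the super-learner, and Section 4 establishes its optimality. Section 5 treats convex models, Section 6 gives examples, and Section 7 closes with a discussion. Most proofs are in the Appendix.

## 2 Formulation of the estimation problem

### 2.1 Data and model

We observe $n$ independent copies of $X=(W,O)$. Here $W\in[0,1]$ is a baseline covariate available at every decision, and
$$O=(L(0),A(0),\dots,L(T-1),A(T-1),Y)$$
holds the remaining covariates, treatments and outcome.

Each stratum $W=w$ has a *type* $\theta\in\Theta$. The type specifies a law $P_\theta$ for $O$ and a mean outcome $v_\theta(d)$ for each rule $d$ in a class $\mathcal D$ of within-stratum rules. We assume the following throughout.

**A1.** $\Theta$ and the sample space are standard Borel. The $P_\theta$ have jointly measurable densities with respect to a $\sigma$-finite measure $\mu$.

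**A2.** $\mathcal D$ is a compact metric space. The function $v_\theta(d)\in[0,1]$ is measurable in $\theta$ and continuous in $d$.

We do not assume that $v_\theta(d)$ is the expectation of a known loss, or even that it is identified.

The compactness and continuity in A2 are automatic for finite $\mathcal D$. They also hold for randomized rules based on past treatments and nested summaries $V(t)$, when treatments are finite-valued and the G-computation densities are dominated. To see this, identify a rule with its products of treatment probabilities $\chi_t$. The constraints $\chi_t\ge0$ and $\sum_{a(t)}\chi_t=\chi_{t-1}$, with $\chi_{-1}=1$, define a weak* compact set. The mean outcome is a continuous linear functional on it.

A *population* $P$ consists of a density for $W$ and an arbitrary measurable map $w\mapsto\theta(w)$. We call the set of all populations the *stratified model*. A rule for a population is a measurable map $d:[0,1]\to\mathcal D$, and fitted rules may also be randomized. Write
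$$r_\theta(d)=\max_{d'}v_\theta(d')-v_\theta(d),\qquad R_P(d)=E_P\,r_{\theta(W)}(d(W)).$$
Thus $R_P(d)$ is the loss in mean outcome relative to the optimal rule.

### 2.2 Oracle inequalities

Some assumptions concern the population as a whole. To include them, fix a nonempty convex set $\mathcal C$ of laws on $\Theta\times\mathcal D$. Call $(P,d)$ *admissible* if the law of $(\theta(W),d(W))$ lies in $\mathcal C$. This covers margin conditions, $L^2$ bounds on nuisance errors, and the assumption that a candidate is optimal. We say the problem is *unconstrained* when $\mathcal C$ contains all laws.

Fix $\lambda\ge0$. For $n\ge1$ and $M\ge2$, the minimax remainder is
$$\rho(n,M)=\sup_{d_1,\dots,d_M}\ \inf_{\hat d}\ \sup_{(P,d_j)\text{ admissible}}\Big\{E_PR_P(\hat d)-(1+\lambda)R_P(d_j)\Big\}.$$
The estimator $\hat d$ may use the library in any way. In the unconstrained problem with $\lambda=0$, this is the smallest uniform bound on $\max_jE_PY_{d_j}-E[E_PY_{\hat d}]$. Candidates fitted on an independent training sample are covered by conditioning on that sample.

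### 2.3 Gain and information

A *scenario of order $K$* consists of:

- random variables $(S,J,\theta)$, with $S$ standard Borel and $J$ taking $K$ values;
- measurable maps $\delta_1,\dots,\delta_K$ into $\mathcal D$.

Put $D=\delta_J(S)$ and require the law of $(\theta,D)$ to lie in $\mathcal C$. Given $(S,J,\theta)$, draw $O\sim P_\theta$. One can think of $S$ as public information and $D$ as advice. The gain and information of the scenario are
$$G=E\Big[\min_dE\{r_\theta(d)\mid S\}\Big]-(1+\lambda)E\,r_\theta(D),\qquad I=I(J;O\mid S),$$
where $I(\cdot;\cdot\mid\cdot)$ is conditional mutual information. Define
$$\Omega_K(u)=\sup\{G:\ \text{order }K,\ I\le u\},\qquad \Omega(u)=\sup_K\Omega_K(u).$$

These functions are bounded and nondecreasing on $[0,\infty)$, since taking $S=D$ and $J$ constant is feasible at $u=0$. They are concave, because two scenarios can be mixed by a coin toss recorded in $S$. Hence they are continuous on $(0,\infty)$. If $\mathcal D$ is finite, replacing $J$ by $D$ shows that $\Omega=\Omega_{|\mathcal D|}$.

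Note that $\Omega$ involves a single observation and no library.

## 3 The super-learner

Fix $\gamma,\epsilon>0$ and let $a(\gamma)=\sup_{v\ge0}\{\Omega_M(v)-\gamma v\}$. Start with uniform weights $q^{(1)}$ on the library. For $i=1,\dots,n$, carry out two steps.

1. With $q=q^{(i)}$, find a randomized rule $\pi$ and a map $x\mapsto e(x)$ into probability vectors such that, for every admissible $(P,d_j)$,
$$R_P(\pi)-(1+\lambda)R_P(d_j)-\gamma E_P\log\frac{e_j(X)}{q_j}\le a(\gamma).\tag{1}$$
Call the solution $(\pi_i,e^{(i)})$.
2. Let $q^{(i+1)}$ be the first positive rational probability vector, in a fixed enumeration, with $q^{(i+1)}\ge \exp(-\epsilon)\,e^{(i)}(X_i)$ coordinatewise.

The output is the mixture $\hat d=n^{-1}\sum_i\pi_i$.

Step 1 is a convex feasibility problem. It chooses the loss used to score the candidates, taking account of the model and of the current weights. The rounding in Step 2 leaves only countably many such problems, so the procedure is measurable.

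**Theorem 1.** *Problem (1) always has a solution. For every admissible $(P,d_j)$,*
$$E_PR_P(\hat d)\le(1+\lambda)R_P(d_j)+a(\gamma)+\gamma\Big(\frac{\log M}{n}+\epsilon\Big).$$
*Consequently $\rho(n,M)\le\Omega_M((\log M)/n)\le\Omega((\log M)/n)$.*

## 4 Optimality of the oracle inequality

**Theorem 2.** *Fix any stratified model, $\mathcal C$ and $\lambda$. If $n\to\infty$ and $(\log M)/n\to u\in(0,\infty)$, then*
$$\rho(n,M)\to\Omega(u).$$

In the hardest library, the candidates give independent advice and only one candidate's advice is related to the truth. The sample carries about $nI$ nats about which one this is. Below $\log M$ nats, so many candidates remain plausible that their advice for a new patient averages out. The whole gain is then lost.

Theorems 1 and 2 immediately identify every valid remainder.

**Corollary 1.** *Let $\psi$ be continuous on $(0,\infty)$. Then $\rho(n,M)\le\psi((\log M)/n)$ for all $n,M$ if and only if $\psi\ge\Omega$. In particular, for $\gamma\ge0$, the remainder $\gamma(\log M)/n$ is valid if and only if $G\le\gamma I$ in every scenario.*

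In applications $\log M$ is much smaller than $n$, so we also want bounds with small relative error in that range.

**Theorem 3.** *Consider the unconstrained problem with $\lambda=0$, and put $u=(\log M)/n$.*

*(a) For every stratified model, $n\ge1$ and $M\ge2$,*
$$10^{-4}\,\Omega_M(u)\le\rho(n,M)\le\Omega_M(u).$$

*(b) For every $K$ and $\epsilon>0$ there is an $M_0$, depending only on $K$ and $\epsilon$, such that $\rho(n,M)\ge(1-\epsilon)\Omega_K(u)$ for all $n$ and all $M\ge M_0$.*

For finite $\mathcal D$, part (b) gives $\rho(n,M)=(1-o(1))\,\Omega(u)$ as $M\to\infty$, uniformly in $n$ and in $\Theta$.

## 5 Convex models without stratification

We now drop $W$. Call $\mathcal P$ a *closed convex trial model* if:

- it is a dominated set of laws for $O$ that is convex and closed in total variation;
- $v_P(d)=E_Pf_d(O)$ for known bounded functions $f_d$, and A2 holds.

Inverse probability weighting supplies $f_d$ when the outcome is bounded and the treatment mechanism is known and bounded away from zero.

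Let $\rho^\circ(n,M)$ be the unconstrained minimax remainder with $\lambda=0$, for libraries in $\mathcal D$ and samples from some $P\in\mathcal P$. Write $\Psi(P)=\max_dv_P(d)$. With $\bar P=(P+P')/2$, define
$$\Delta(P,P')=\frac{\Psi(P)+\Psi(P')}2-\Psi(\bar P),\qquad \mathrm{JS}(P,P')=\frac{\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P'\|\bar P)}2,$$
and let $\omega(u)=\sup\{\Delta(P,P'):\mathrm{JS}(P,P')\le u\}$.

**Theorem 4.** *For every closed convex trial model, $n\ge1$ and $M\ge2$,*
$$\tfrac1{100}\,\omega(1/n)\le\rho^\circ(n,M)\le28\,(\log_2M)\,\omega(1/n).$$

Neither the dimension of the model nor the quality of the library enters these bounds.

**Corollary 2.** *For a closed convex trial model, let $\gamma^*=\sup_{P\ne P'}\Delta(P,P')/\mathrm{JS}(P,P')$. Then $\rho^\circ(n,M)=O((\log M)/n)$ if and only if $\gamma^*<\infty$. In the unconstrained stratified model with $\Theta=\mathcal P$ and $\lambda=0$, the smallest valid constant in front of $(\log M)/n$ is exactly $\gamma^*$.*

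## 6 Examples

Throughout this section $u=(\log M)/n$. The problem is unconstrained unless stated otherwise. Proofs are in Appendix B.

### 6.1 Single time point

Let $A$ and $Y$ be binary. In Examples 1–3 the only covariate is $W$, so $\mathcal D=\{0,1\}$. A type gives $g=\Pr(A=1)$ and $v_\theta(a)=Q_a=E[Y\mid A=a]$. Write $b=Q_1-Q_0$ for the blip, $m=(Q_0+Q_1)/2$, and
$$\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

**Example 1 (when is a fast remainder possible?).** Let $g=1/2$ and $\lambda>0$. Suppose that $\Theta$ is invariant under exchanging $Q_0$ and $Q_1$, and contains a type with $b\ne0$. Then $\rho(n,M)\le\gamma u$ for some $\gamma$ and all $n,M$ if and only if, for some $c>0$,
$$|b|\ge c\,m\ \text{ on }\Theta\qquad\text{or}\qquad|b|\ge c\,(1-m)\ \text{ on }\Theta.$$
Since $m=E_\theta Y^2$, the first alternative is, up to the value of $c$, the condition used in Appendix B of Luedtke and van der Laan (2014). The second is the same condition for $1-Y$. In this setting no method can dispense with it.

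**Example 2 (a gap and a correct candidate).** Let $g=1/2$, and let $\Theta$ consist of all types with $|b|\ge h$, where $0<h\le1$. Let $\mathcal C$ require $r_\theta(D)=0$ almost surely. As $M\to\infty$ with $u\le\phi(h)$,
$$\rho(n,M)=(1-o(1))\,\frac{h}{2\phi(h)}\,\frac{\log M}{n}.$$

**Example 3 (an observational study).** Let $\lambda=0$. Suppose we know only that $|g-1/2|\le\epsilon_g<1/2$ and $|Q_a-1/2|\le\epsilon_Q\le1/2$ in each stratum. As $M\to\infty$ and $u\to0$, uniformly in $\epsilon_g$ and $\epsilon_Q$,
$$\rho(n,M)=(1-o(1))\min\Big\{\epsilon_Q,\ \frac{\sqrt{u/2}+2\epsilon_g\epsilon_Q}{1+2\epsilon_g}\Big\}.$$
The double robust product term is therefore unavoidable, and we obtain its constant. Jin and Syrgkanis (2024) proved the necessity of a product term, up to constants, for estimating average effects.

**Example 4 (a fast remainder without a gap).** Let $g=1/2$ and $\lambda=0$. Add a covariate $L$ that is uniform on $[-1,1]$ given $W$, and let rules depend on it. Suppose the blip is $\beta_0(W)+\beta_1(W)L$ with $\beta_1\ge\kappa$, where $0<\kappa<1$. The coefficients and the main effect are otherwise arbitrary. Then
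$$\rho(n,M)\le\frac{2\log M}{\kappa n}.$$
In contrast, every method that selects a member of the library has worst-case remainder at least of order $n^{-1/2}$, even for $M=2$.

### 6.2 Multiple time points

**Example 5 (a sequentially randomized trial).** Suppose that $T$ binary treatments are assigned by fair coins, $Y\in[0,1]$, and the dominated model is otherwise unrestricted. Let $\lambda=0$ and let rules use the full history. Then
$$\rho(n,M)\le\sqrt{\frac{(2^T-1)\log M}{2n}}.$$
For fixed $T$, the ratio of the two sides tends to one as $M\to\infty$ and $u\to0$.

The same limit is attained by selecting the complete rule that maximizes the inverse probability weighted mean of $Y-1/2$. Thus the centering at $1/2$ used in the simulations of Luedtke and van der Laan (2014) yields an asymptotically minimax selector in this model, constant included.

## 7 Discussion

In a stratified model, finding the best oracle inequality reduces to an optimization problem about one patient. The examples show that there is no single verdict on cross-validating the mean outcome. It is asymptotically exact in an unrestricted trial. It loses a power of $n$ when the model gives the optimal mean outcome bounded curvature, as in Example 4.

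The results have several limits.

- They concern expected performance for the least favorable library, and a particular library may be easier.
- The fitted rule is randomized.
- Problem (1) is convex but can be large, and we make no claim about running time.
- Theorem 3 requires $\lambda=0$ and no population-level constraints.
- For models that are neither stratified nor convex, we have proved only the upper bound, which passes to submodels.

## Appendix

## A Proofs of the main results

Minimizers over $\mathcal D$ can be chosen measurably by A2.

### A.1 Upper bound

**Proof of Theorem 1.** Let $\mathcal Z$ be the set of pairs $(\pi,e)$, modulo null sets. Give it the weak* topology from the duals of $L^1([0,1];C(\mathcal D))$ and $L^1(\mathrm{Leb}\times\mu)^M$. It is convex and compact.

The map $\pi\mapsto R_P(\pi)$ is continuous and affine. Also
$$-E_P\log e_j=\sup_tE_P[1+\log t(X)-t(X)e_j(X)],$$
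where the supremum is over bounded measurable $t\ge1$. So the left side of (1) is convex, lower semicontinuous and bounded below. By compactness, it suffices to solve (1) for finitely many admissible pairs. Call their left sides $F_1,\dots,F_k$.

The set of $y\in\mathbb R^k$ that dominate $(F_l(z))_l$ for some $z\in\mathcal Z$ is closed, convex, upward closed and bounded below. Suppose it omits $(a(\gamma),\dots,a(\gamma))$. Strict separation then gives a probability vector $\xi$, which we can perturb to be positive, with $\sum_l\xi_lF_l>a(\gamma)$ on $\mathcal Z$.

Draw $(P,J)$ from $\xi$, draw $(W,O)$ from $P$, and let $\theta$ be the type of $W$ under $P$. With $S=W$ and $\delta_j=d_j$, this is a scenario of order $M$, because $\mathcal C$ is convex. Let $\pi(w)$ minimize $E[r_\theta(d)\mid W=w]$, and let $e_j(x)=\Pr(J=j\mid X=x)$. Then
$$E\log\frac{e_J(X)}{q_J}=I(J;X)+\mathrm{KL}(\mathrm{law}(J)\,\|\,q)\ge I(J;O\mid W).$$
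Hence $\sum_l\xi_lF_l(\pi,e)\le G-\gamma I\le a(\gamma)$, a contradiction. So (1) has a solution.

Now fix an admissible $(P,d_j)$ and put $\Phi_i=E[-\log q^{(i)}_j]\ge0$. By (1) and Step 2,
$$\gamma\Phi_{i+1}\le\gamma\Phi_i+\gamma\epsilon+a(\gamma)-E\,R_P(\pi_i)+(1+\lambda)R_P(d_j).$$
Each $\Phi_i$ is therefore finite. Sum over $i$ and use $\Phi_1=\log M$ to get the stated inequality. Finally, concavity and monotonicity give $\inf_{\gamma>0}\{a(\gamma)+\gamma u\}=\Omega_M(u)$ for $u>0$. Let $\epsilon\downarrow0$. ∎

### A.2 A hard library

Fix a scenario of order $K$. Let $\imath_1,\dots,\imath_n$ be independent copies of
$$\imath=\log\frac{p(O\mid S,J)}{p(O\mid S)},$$
which is integrable with mean $I$. Define
$$G^*=E\min_dE[r_\theta(d)\mid S]-E\min_dE[r_\theta(d)\mid S,J].$$
Call the scenario *balanced* if $J$ is uniform and independent of $S$.

**Lemma 1.** *For $t>0$, let $\eta=\Pr(\sum_i\imath_i>\log M-t)+Ke^{-t/2}$. Then $\rho(n,M)\ge G-\eta$. If the scenario is balanced, then $\rho(n,M)\ge G-\eta G^*$.*

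**Proof.** *Construction.* Write $\nu_k(s)=\Pr(J=k\mid S=s)$. Let
$$W=(S,J_1,\dots,J_M,N,U),$$
where the $J_m$ are independent draws from $\nu(S)$ given $S$. The variables $N$ and $U$ are independent of each other and of the rest, and uniform on $\{1,\dots,N_{\max}\}$ and $[0,1]$. The law of $W$ is atomless, so we may identify $W$ with a uniform variable on $[0,1]$. The library is $d_m(W)=\delta_{J_m}(S)$.

Choose a measurable $\tau$ such that $\tau(s,k,U)$ has the law of $\theta$ given $S=s$, $J=k$. For $m\le M$ and $\zeta\in[0,1]^{N_{\max}}$, define a population $P_{m,\zeta}$ by
$$\theta(W)=\tau\big(S,J_m,(U+\zeta_N)\bmod 1\big).$$
For every $\zeta$, the pair $(\theta(W),d_m(W))$ has exactly the law of $(\theta,D)$. So $(P_{m,\zeta},d_m)$ is admissible, and $d_m$ has regret $E\,r_\theta(D)$.

*Bayes risk.* Draw $m^*$ and $\zeta$ independently and uniformly. Index the sample by $i=1,\dots,n$ and a new patient by $i=0$. Condition on $N_0,\dots,N_n$ being distinct. This event has probability tending to one as $N_{\max}\to\infty$, and we take that limit at the end.

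On this event, the variables $(U_i+\zeta_{N_i})\bmod1$ are independent uniforms, independent of $m^*$ and of all covariates. The posterior of $m^*$ is therefore
$$\alpha_m\propto\Lambda_m=\prod_{i=1}^n\frac{p(O_i\mid S_i,J_{m,i})}{p(O_i\mid S_i)}.$$
Let $c_k(s,d)=E[r_\theta(d)\mid S=s,J=k]$ and $\hat\nu_k=\sum_m\alpha_m1\{J_{m,0}=k\}$. The posterior regret of any $d$ for the new patient is $\sum_k\hat\nu_kc_k(S_0,d)$.

For $x\in[0,\infty)^K$, define
$$F_s(x)=\min_d\sum_kx_k\Big\{c_k(s,d)-\min_{d'}c_k(s,d')\Big\}.$$
This function is nonnegative, nondecreasing, positively homogeneous and 1-Lipschitz in $\ell_1$. Abbreviate $F=F_{S_0}$ and $\nu=\nu(S_0)$, so that $EF(\nu)=G^*$. Since $E[\hat\nu\mid S_0]=\nu$, the subtracted minima have the same expectation under $\hat\nu$ and $\nu$. Bounding minimax risk by Bayes risk gives
$$\rho(n,M)\ge G-G^*+EF(\hat\nu).\tag{2}$$

*Spread of the posterior.* Let $\mathcal H=\{m:\Lambda_m>Me^{-t}\}$ and $\alpha_{\mathcal H}=\sum_{m\in\mathcal H}\alpha_m$. Then
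$$E\alpha_{\mathcal H}=\Pr(m^*\in\mathcal H)=\Pr\Big(\sum_i\imath_i>\log M-t\Big).$$
Let $E_0$ refer to the law under which each $O_i$ is drawn from $p(\cdot\mid S_i)$ independently of the $J_{m,i}$. Then
$$E\sum_{m\notin\mathcal H}\alpha_m^2=E[\alpha_{m^*}1\{m^*\notin\mathcal H\}]=E_0\,\frac1M\sum_{m\notin\mathcal H}\Lambda_m\alpha_m\le e^{-t}.$$

Put $Z_k=\sum_{m\notin\mathcal H}\alpha_m(1\{J_{m,0}=k\}-\nu_k)$. Given $S_0$ and the sample, the $J_{m,0}$ are independent draws from $\nu$. Hence $E\|Z\|_2^2\le e^{-t}$. Also, coordinatewise,
$$\hat\nu\ge(1-\alpha_{\mathcal H})\nu+Z\ge0.$$
It follows that $F(\hat\nu)\ge F(\nu)-\alpha_{\mathcal H}-\sqrt K\|Z\|_2$. With (2), this proves the first claim.

In the balanced case $\nu_k=1/K$, so
$$F(\hat\nu)\ge(1-\alpha_{\mathcal H}-K\|Z\|_2)F(\nu).$$
The factor in parentheses is independent of $S_0$ and has mean at least $1-\eta$. This proves the second claim. ∎

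**Proof of Theorem 2.** Theorem 1 and continuity give $\limsup\rho\le\Omega(u)$.

For the converse, fix a scenario with $I<u$ and take $t=n(u-I)/2$ in Lemma 1. The law of large numbers gives $\eta\to0$, so $\liminf\rho\ge G$. By continuity of $\Omega$ at $u$, the supremum of such $G$ is $\Omega(u)$. ∎

### A.3 Uniform bounds

In a balanced scenario of order $K$, the likelihood ratio $x=e^{\imath}$ is at most $K$. For $0\le x\le K$,
$$x\log^2x\le(2+\log K)(x\log x-x+1).$$
For $x=e^{-y}\le1$ this follows from $y^2\le2(e^y-1-y)$. For $x=e^y\ge1$ it follows from $e^{-y}\ge(2-y)/(2+y)$. Integrating under the law that makes $J$ and $O$ independent given $S$ yields
$$\operatorname{Var}(\imath)\le(2+\log K)\,I.\tag{3}$$
If $nI\le(1-2\epsilon)\log M$ and $t=\epsilon\log M$, Chebyshev's inequality now gives
$$\eta\le\frac{2+\log K}{\epsilon^2\log M}+KM^{-\epsilon/2}.\tag{4}$$

For the rest of Appendix A, the problem is unconstrained and $\lambda=0$. We may then take $\delta_k(s)$ to minimize $c_k(s,\cdot)$, so that $G=G^*$.

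Let $\Omega^{\rm bal}_B$ be defined like $\Omega_B$, using only balanced scenarios. It is nonnegative, nondecreasing and concave. Hence $\Omega^{\rm bal}_B(su)\ge s\,\Omega_B^{\rm bal}(u)$ for $0\le s\le1$.

The next lemma removes very unlikely advice by revealing it one digit at a time. The device is the interval method of Han and Hoshi (1997).

**Lemma 2.** *For an integer $B\ge2$, let $\ell=\sum_{t\ge0}\min\{1,KB^{-t}\}$. Then $\Omega_K(u)\le\ell\,\Omega^{\rm bal}_B(u/\ell)$.*

**Proof.** Take a scenario of order $K$. Divide $[0,1]$ into intervals of lengths $\nu_k(S)$. Realize $J$ as the index of the interval containing a uniform $U$ that is independent of $S$. Draw $\theta$ given $(S,J)$, independently of $U$.

Let $U_1,U_2,\dots$ be the base-$B$ digits of $U$, and let $S^{(t)}=(S,U_1,\dots,U_t)$. Let $\mathcal E_t$ be the event that the cell determined by the first $t$ digits has a division point in its interior. This event is determined by $S^{(t)}$ and has probability $p_t\le\min\{1,KB^{-t}\}$. Off $\mathcal E_t$, the variable $S^{(t)}$ determines $J$, and further digits say nothing about $(\theta,O)$.

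Put
$$h_t=E\min_dE[r_\theta(d)\mid S^{(t)}],\qquad I_t=I(U_{t+1};O\mid S^{(t)}).$$
Since $p_t\to0$, we have $\sum_t(h_t-h_{t+1})=G^*\ge G$. The chain rule gives $\sum_tI_t\le I(U;O\mid S)=I$.

For $p_t>0$, condition on $\mathcal E_t$ and take $(S^{(t)},U_{t+1},\theta)$ with optimal advice. This is a balanced scenario of order $B$, with gain $(h_t-h_{t+1})/p_t$ and information $I_t/p_t$. Mix these scenarios with weights $p_t/\ell$, recording $t$ publicly. Give any remaining weight to a scenario with zero gain and zero information. The mixture has gain at least $G/\ell$ and information at most $I/\ell$. ∎

**Proof of Theorem 3.** (b) Take $\epsilon<1/2$. Choose $B$ with $K/(B-1)\le\epsilon$, so that $\ell\le1+\epsilon$. For large $M$, depending only on $B$ and $\epsilon$, the bound (4) at order $B$ is at most $\epsilon$. Lemmas 1 and 2 give
$$\rho\ge(1-\epsilon)\,\Omega_B^{\rm bal}((1-2\epsilon)u)\ge\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\,\Omega_K(u).$$
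Rescaling $\epsilon$ proves (b).

(a) The upper bound is Theorem 1. For the lower bound, first suppose $M\ge2^{16}$. Take $B=\lfloor M^{1/8}\rfloor\ge M^{1/16}$, so that $\ell\le18$ at $K=M$. For a balanced scenario of order $B$ with $I\le u/8$, take $t=(\log M)/2$. By (3) and Chebyshev's inequality,
$$\eta\le\frac89\Big(\frac2{\log M}+\frac18\Big)+M^{-1/8}\le0.6.$$
Thus $\rho\ge0.4\,\Omega_B^{\rm bal}(u/8)\ge\Omega_M(u)/360$.

Now suppose $M<2^{16}$. Then $u\le12/n$, and $\ell\le18$ for $B=2$. Repeating candidates shows that $\rho(n,M)\ge\rho(n,2)$.

Apply the construction of Lemma 1 with two candidates to a balanced scenario of order two with $I\le1/(8n)$. With probability $1/2$ the labels $J_{1,0}$ and $J_{2,0}$ differ, and then $F(\hat\nu)\ge2\min(\alpha_1,\alpha_2)F(\nu)$. So (2) gives
$$\rho(n,2)\ge G\,E\min(\alpha_1,\alpha_2)=G(1-\mathrm{TV})/2,$$
where TV is the total variation distance between the two laws of the sample. Each has divergence $nI$ from the law underlying $E_0$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2nI}\le1/2$. Therefore
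$$\rho(n,M)\ge\tfrac14\,\Omega_2^{\rm bal}(1/(8n))\ge\frac{\Omega_M(u)}{4\cdot96\cdot18}.\qquad∎$$

### A.4 Convex models

**Lemma 3.** *For $v\ge0$ and $u>0$, we have $\omega(v)\le(1+6v/u)\,\omega(u)$.*

**Proof.** Given $P_0,P_1$, write $P_t=(1-t)P_0+tP_1$. For any function $f$, the midpoint gap $\{f(0)+f(1)\}/2-f(1/2)$ equals the sum of the midpoint gaps on the four intervals
$$[0,\tfrac12],\quad[\tfrac14,\tfrac34],\quad[\tfrac14,\tfrac34],\quad[\tfrac12,1].$$
Apply this to $f(t)=\Psi(P_t)$ and to $f(t)=\mathrm{KL}(P_t\|P_{1/2})$. It splits the pair into four children over which both $\Delta$ and JS add up. By joint convexity, each child has at most half the JS of its parent.

Split repeatedly until every JS is at most $u$. We claim that a pair with JS equal to $v>u$ needs at most $2v/u-1$ splits. This follows by induction on the depth:

- If no child is split, the count is $1$.
- If one child is split, the count is at most $1+(v/u-1)$.
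- If at least two are split, the count is at most $1+(2v/u-2)$.

Each split adds three leaves, so there are at most $6v/u$ leaves. Each leaf has $\Delta\le\omega(u)$. ∎

**Proof of Theorem 4.** Adjoin an artificial uniform $W$ and take $\Theta=\mathcal P$. This shows that $\rho^\circ\le\rho$.

In a balanced scenario of order two, the two laws of $O$ given $(S=s,J)$ are mixtures of elements of $\mathcal P$, and so lie in $\mathcal P$. The conditional gain is at most their $\Delta$, and the conditional information equals their JS. Averaging Lemma 3 over $S$ gives $\Omega_2^{\rm bal}(u)\le7\omega(u)$.

For $B=2$ and $K=M$ we have $\log_2M\le\ell\le4\log_2M$. Theorem 1 and Lemma 2 now give
$$\rho^\circ\le\ell\,\Omega_2^{\rm bal}(1/n)\le28(\log_2M)\,\omega(1/n).$$

For the lower bound, take $P,P'$ with $\mathrm{JS}\le1/(8n)$, and a library containing an optimal rule for each. Every rule satisfies $r_P(d)+r_{P'}(d)\ge2\Delta(P,P')$. Pinsker's inequality, applied through $\bar P^n$, gives $\mathrm{TV}(P^n,P'^n)\le\sqrt{2n\,\mathrm{JS}}\le1/2$. So the average risk of any estimator under $P$ and $P'$ is at least $\Delta(P,P')/2$. Finally, Lemma 3 gives $\omega(1/n)\le49\,\omega(1/(8n))$. ∎

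**Proof of Corollary 2.** If $\gamma^*<\infty$, then $\Omega_2^{\rm bal}(u)\le\gamma^*u$. Lemma 2 gives $\Omega(u)\le\gamma^*u$, and so $\rho^\circ\le\rho\le\gamma^*(\log M)/n$. Each pair $P,P'$ defines a scenario with $G=\Delta$ and $I=\mathrm{JS}$. Corollary 1 therefore rules out a smaller constant for $\rho$.

Conversely, suppose $\rho^\circ(n,2)=O(1/n)$. Theorem 4 and monotonicity give $\omega(u)=O(u)$ on $(0,1]$. Since $\mathrm{JS}\le\log2$, this gives $\gamma^*<\infty$. ∎

## B Proofs for the examples

Given a scenario, let $J'$ be drawn from the law of $J$ given $S$, independently of everything else given $S$. Put $D'=\delta_{J'}(S)$. A minimum is at most an average, so
$$G\le G_0-\lambda r,\qquad\text{where } G_0=E[v_\theta(D)-v_\theta(D')],\quad r=E\,r_\theta(D).\tag{5}$$
The law of $(S,J,O)$ has divergence $I$ from that of $(S,J',O)$.

For a single time point, put $Z=(2A-1)(2Y-1)$. When $g=1/2$, its conditional mean is the blip.

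**Example 1 proof.** *Necessity.* By Corollary 1, assume that $G\le\gamma I$ in every scenario, with $\gamma>0$. Take any finite mixture of types, and let $\bar b$ and $\bar m$ be its means of $|b|$ and $m$. Let $D$ be a fair coin, and exchange the arms where necessary to make $D$ optimal.

Then $G=\bar b/2$. Bounding divergence by chi-square gives $I\le\bar b^2/\{4\bar m(1-\bar m)\}$ when $\bar b>0$. With $c=1/(2\gamma)$, we obtain
$$\bar b\ge4c\,\bar m(1-\bar m).\tag{6}$$
Mixing in a vanishing amount of a type with $b\ne0$ extends (6) to $\bar b=0$.

Suppose one type has $|b|<cm$ and another has $|b'|<c(1-m')$. By (6), $m>3/4$ and $m'<1/4$. Some mixture of the two then has $\bar m=1/2$ and $\bar b<c$, which contradicts (6).

*Sufficiency.* Suppose $|b|\ge cm$, and put $H=2(D-D')(2A-1)Y$. Then $EH=G_0$ and
$$EH^2\le\frac4c\,E[|b|1\{D\ne D'\}]\le\frac4c\,(2r+G_0).$$
If $J$ is replaced by a further conditionally independent copy, then $H$ becomes symmetric, so that $E\exp(tH-t^2H^2/2)\le1$. The variational formula for divergence therefore gives
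$$tG_0-\frac{2t^2}{c}(2r+G_0)\le I.$$
Taking $2t/c=\lambda/(2+\lambda)$ yields $G_0-\lambda r\le(2+\lambda)^2I/(c\lambda)$. Now apply (5) and Corollary 1. For the other alternative, use $Y-1$ in place of $Y$ in $H$. ∎

**Example 2 proof.** Let $\beta=E[b\mid S,D]$ and $\bar\beta=E[b\mid S]$. Since $D$ is optimal, $|\beta|\ge h$ and $G=E(|\beta|-|\bar\beta|)/2$. Also
$$I\ge I(D;Z\mid S)=E[\phi(\beta)-\phi(\bar\beta)].$$
The function $f(x)=\phi(x)-|x|\phi(h)/h$ is nonnegative for $|x|\ge h$, and its positive part is convex. By Jensen's inequality, $Ef(\beta)\ge Ef(\bar\beta)$. Hence $G\le hI/\{2\phi(h)\}$, and Theorem 1 gives the upper bound.

For the lower bound, let $J$ be a fair coin and let $S$ be an independent Bernoulli variable with mean $v/\phi(h)$. Put $D=J$ if $S=1$ and $D=1$ otherwise. Let $Q_D=(1+h)/2$ and $Q_{1-D}=(1-h)/2$. This scenario is balanced, with $I=v$ and $G=G^*=hv/\{2\phi(h)\}$. Apply Lemma 1 and (4) with $v=(1-2\epsilon)u$. ∎

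**Example 3 proof.** Put $s=Q_0+Q_1-1$. The constraint on the $Q_a$ is $|b|+|s|\le2\epsilon_Q$, and $E_\theta Z=b+(2g-1)s$. Hence
$$|E_\theta Z-(1+2\epsilon_g)b|\le4\epsilon_g\epsilon_Q.$$
We have $E|D-D'|\le1/2$, and Pinsker's inequality gives $E[(D-D')Z]\le\sqrt{I/2}$. Thus $G_0=E[(D-D')b]$ is at most the minimum displayed in the example.

For the lower bound, let $z>0$ solve $\phi(z)=u$, so that $z\sim\sqrt{2u}$. Put
$$b_0=\min\Big\{2\epsilon_Q,\ \frac{z+4\epsilon_g\epsilon_Q}{1+2\epsilon_g}\Big\}.$$
Take independent fair signs $\sigma=2D-1$ and $\sigma'$, with $J=D$. Set
$$b=\sigma b_0,\qquad s=\sigma'(2\epsilon_Q-b_0),\qquad g=\tfrac12-\sigma\sigma'\epsilon_g.$$
Given $D$, both $A$ and $Y$ have mean $1/2$, and $Z$ has mean $\sigma z_1$, where
$$z_1=(1+2\epsilon_g)b_0-4\epsilon_g\epsilon_Q\in[0,z].$$
So $I=\phi(z_1)\le u$ and $G=b_0/2$. Apply Theorems 1 and 3(b). ∎

**Example 4 proof.** The types form a closed convex trial model. Take two types with blips $b,b'$, and put $\bar b=(b+b')/2$ and $\epsilon=\|b-b'\|_\infty/2$. The density of $\bar b(L)$ is at most $1/(2\kappa)$, so
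$$\Delta=\tfrac12E\big(|b-b'|/2-|\bar b|\big)_+\le\frac{\epsilon^2}{4\kappa}.$$
Since $b-b'$ is affine and $L$ is uniform, $\epsilon^2\le E(b-b')^2$. Pinsker's inequality for $Z$ given $L$ gives $E(b-b')^2\le8\,\mathrm{JS}$. Thus $\gamma^*\le2/\kappa$, and Corollary 2 applies.

For selectors, let the library consist of treating everyone and treating no one. Consider the two populations with
$$E[Y\mid A,L,W]=\tfrac12+(A-\tfrac12)(\kappa L\pm c/\sqrt n).$$
For small $c$, their $n$-sample laws are within $1/2$ in total variation. The better candidate differs between them, and choosing wrongly costs $c/\sqrt n$. ∎

**Example 5 proof.** Put $k=2^T$. Let $\chi_d(O)\in[0,1]$ be the product of the probabilities that $d$ gives to the observed treatments. Then $E_\theta\chi_d=1/k$ and $v_\theta(d)=kE_\theta[\chi_dY]$.

Draw conditionally independent Bernoulli variables $C$ and $\tilde Y$ with means $\chi_D(O)$ and $Y$. Compare their law with the one obtained by using $D'$ in place of $D$. Both laws have $\Pr(C=1)=1/k$ and the same mean of $\tilde Y$. The conditional means of $\tilde Y$ differ by $G_0$ given $C=1$, and hence by $-G_0/(k-1)$ given $C=0$. Data processing and Pinsker's inequality give
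$$I\ge\frac{2G_0^2}{k}+\frac{2G_0^2}{k(k-1)}=\frac{2G_0^2}{k-1}.$$
With (5) and Theorem 1, this proves the upper bound.

For the lower bound, let $J$ be a uniformly chosen treatment sequence and let $D$ prescribe it. Let the covariates be uninformative, and let $Y$ be Bernoulli with mean $1/2+\epsilon(k1\{\bar A=J\}-1)$. Then $G=(k-1)\epsilon$, and $I\sim2(k-1)\epsilon^2$ as $\epsilon\to0$. Apply Theorem 3(b) with $K=k$.

Finally, the selector maximizes the empirical mean $P_nf_j$ of $f_j=(k\chi_{d_j}-1)(Y-1/2)$. Up to a term free of $j$, $Pf_j$ is the mean outcome under $d_j$. Also $|f_j|\le k$ and $Pf_j^2\le(k-1)/4$. By Bernstein's maximal inequality, the selector's expected shortfall is at most
$$E\max_j(P_n-P)f_j\le\sqrt{(k-1)u/2}+O(ku).\qquad∎$$
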